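\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{observation}{Observation}
\newenvironment{proof}{\noindent{\bf Proof:} }{\hfill$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\la}{\leftarrow}

\title{Decentralized Pairwise Gossip via Affine Combinations:\\
Nearly Linear Cost and Tight Bounds for Higher Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Narayanan showed that non-convex affine exchanges between pairs of sensors can
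average the values on a geometric random graph to accuracy $\epsilon$ with
$n(\log\frac n\epsilon)^{O(\log\log n)}$ transmissions. In his algorithm leaders
switch other sensors on and off, and he asked whether such control can be avoided.
We remove the control and lower the cost. We work with {\it pairwise protocols}:
each sensor keeps one number, exchanges are independent and identically
distributed, and relays only forward packets. The best bound known for this class
was $n^{3/2-o(1)}$. When the radius is a large constant times $\sqrt{\log n/n}$,
we give a pairwise protocol that uses $n(\log n)^{O(1)}\log\frac1{\epsilon\delta}$
transmissions and fails with probability at most $\delta$. If the error must also
be small in $p$-th moment, for a fixed $p>1$, we show that the optimal cost of a
pairwise protocol is $\Theta\big(n(n/\log n)^{(p-1)/(2p)}\log\frac1\epsilon\big)$.
In particular, the optimal exponent in mean square is $5/4$. Given precomputed
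addresses and routes, our method reaches accuracy $\epsilon$ with probability
$1-\delta$ at cost $n^{1+o(1)}\log\frac1{\epsilon\delta}$ on every connected graph.
\end{abstract}

\section{Introduction}

A wireless sensor network is commonly modeled by the geometric random graph
$G(n,r)$, in which $n$ sensors are placed independently and uniformly in the unit
square and two sensors are adjacent if their distance is at most $r$. In the
averaging problem, each sensor starts with a real number and must end with a good
approximation to the mean. Radio use drains batteries, so the cost of an algorithm
is its number of one-hop transmissions.

Gossip algorithms solve this problem without coordination. In their simplest form,
a random pair of sensors $i,j$ is drawn again and again from a fixed distribution,
and the two perform the simultaneous update
\begin{equation}\label{e:update}
x_i\la x_i+\alpha(x_j-x_i),\qquad x_j\la x_j+\alpha(x_i-x_j).
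\end{equation}
Every linear update of two values that preserves their sum and leaves equal values
unchanged has this form. It is {\it convex} if $0\le\alpha\le1$. We call such an
algorithm a {\it pairwise protocol} (Definition~\ref{d:pair}). It has no leaders,
phases, counters or auxiliary variables. This paper studies how cheap a pairwise
protocol can be.

\subsection{Related Work}

Let $r=\Theta(\sqrt{\log n/n})$. Boyd et al.\ \cite{Boyd} analyzed the pairwise
protocol in which neighbors average with $\alpha=1/2$. Its cost is $n^{2-o(1)}$.
Dimakis, Sarwate and Wainwright \cite{DSW} used geographic routing to average
nearly uniform random pairs, at cost
$O(n^{3/2}(\log n)^{-1/2}\log\frac1\epsilon)$. Rabbat \cite{Rabbat} studied
distance-dependent choices of partner, which did not lower the exponent. To our
knowledge, $3/2$ has remained the best exponent for pairwise protocols. Lifted
Markov chains \cite{JSS,LDZ} reach the same exponent with one-hop messages and
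additional state.

Narayanan \cite{N} introduced the idea on which we build: a long route can be used
rarely if $\alpha$ is very large. His algorithm costs
$n(\log\frac n\epsilon)^{O(\log\log n)}$. To contain the resulting instability, it
has a hierarchy of leaders who keep counters and switch the averaging in their
subsquares on and off. He left open whether affine combinations can give an
algorithm that is both efficient and completely decentralized.

Later algorithms of nearly linear cost also go outside the pairwise class.
Multiscale gossip \cite{TR} costs $O(n\log\log n\log\frac1\epsilon)$, where
$\epsilon$ is the accuracy of each stage. It elects representatives and runs its
levels one after another. Path averaging \cite{BDTV}, analyzed on the torus, costs
$O(n\log\frac1\epsilon)$ and needs no leaders, but each step jointly rewrites the
values of all $\Theta(\sqrt{n/\log n})$ sensors on a route. Aggregation along a
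given spanning tree costs $O(n)$.

Non-convex random updates have also been studied as a source of divergence
\cite{SPJJ}, and related moment thresholds occur in linear particle systems
\cite{HL,Liggett}.

\subsection{Our Contribution}

We answer Narayanan's question using only the update (\ref{e:update}). The table
shows the cost of pairwise protocols on $G(n,r)$ when $r$ is a large constant times
$\sqrt{\log n/n}$. It omits the logarithmic factor in the accuracy and the failure
probability.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
Error is small & Previously \cite{DSW} & This paper\\ \hline
in probability, or in mean & $O(n^{3/2}/\sqrt{\log n})$ & $n(\log n)^{O(1)}$\\
in mean square & $O(n^{3/2}/\sqrt{\log n})$ & $\Theta(n^{5/4}/(\log n)^{1/4})$\\
in $p$-th moment, fixed $p>1$ & $n^{3/2+o(1)}$ &
$\Theta\big(n(n/\log n)^{(p-1)/(2p)}\big)$
\end{tabular}
\end{center}
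The first row improves the main theorem of \cite{N} in three ways. No sensor
controls another. The exponent of $\log n$ falls from $O(\log\log n)$ to an
absolute constant, although a large one. The dependence on $\log\frac1\epsilon$
becomes linear. The lower bounds in the other rows hold for all pairwise protocols,
whatever their rates and real coefficients. We also prove that convex pairwise
protocols cannot improve on \cite{DSW}, as was suggested in \cite{N}, and we extend
the construction to arbitrary connected graphs with precomputed routes.

Our counts are not below those of path averaging, multiscale gossip or tree
aggregation. The gain is that nearly linear cost needs neither their coordination
nor their computation at relays.

\section{Preliminaries}

We use the asynchronous model of \cite{Boyd,DSW,N}. Sensors have independent
Poisson clocks of a common rate. An exchange, including its routing, is completed
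before the next tick. A packet holds $O(1)$ real numbers and addresses, and
arithmetic is exact. The unit of time does not affect the number of transmissions,
so we choose it freely.

On $G(n,r)$ we assume that $r=\sqrt{\nu\log n/n}$ for a fixed $\nu\ge2000$, and
that $n$ is large. As in \cite{BDTV}, a sensor knows $n$, $r$, its own position and
the positions of its neighbors. One broadcast per sensor supplies the last of
these. Implicit constants may depend on $\nu$, and on $p$ where $p$ appears.

\begin{defn}\label{d:pair}
An {\em exchange} is a triple $e=(i,j,\alpha_e)$ with $i\ne j$ and $\alpha_e\in\R$.
It replaces the vector $x$ of values by
$$W_ex=x-\alpha_e(x_i-x_j)(\e_i-\e_j),$$
where $\e_1,\dots,\e_n$ is the standard basis. It takes at least $d_e$
transmissions, where $d_e$ is the graph distance between $i$ and $j$. A
{\em pairwise protocol} is a finite list of exchanges, performed at the points of
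independent Poisson processes of rates $\rho_e>0$. The list and the rates may
depend on the network, but not on the values or on time.
\end{defn}

We write $x(t)=\Pi_tx(0)$ for the values at time $t$. All moments of $\Pi_t$ are
bounded on bounded time intervals, because it is a product of a Poisson number of
matrices from a finite list. The generator of the process is
$\G F(x)=\sum_e\rho_e(F(W_ex)-F(x))$, and
\begin{equation}\label{e:mean}
\E\,x(t)=\exp(-t\Lambda)\,x(0),\qquad
\Lambda=\sum_e\rho_e\alpha_e(\e_i-\e_j)(\e_i-\e_j)^T .
\end{equation}

\subsection{Problem Statement}

Exchanges preserve the sum and fix constant vectors. We may therefore assume that
$x(0)$ lies in $Z=\{x:\sum_ix_i=0\}$, so that $x(t)$ is the error. The {\it cost}
up to a deterministic time $t$ is the expected number of transmissions made by
then, including those in attempts that lead to no exchange.

For $1\le p<\infty$, let $T_p(G,\epsilon)$ be the infimum of the cost over all
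pairwise protocols on $G$ and all times $t$ such that
$$\E\|x(t)\|_p^p\le\epsilon^p\|x(0)\|_p^p\qquad\text{for every }x(0)\in Z.$$
The case $p=2$ is the usual mean square criterion. Throughout,
$\epsilon,\delta\in(0,\frac12]$.

\begin{theorem}\label{t:main}
With probability at least $1-1/n$ over the positions, $G=G(n,r)$ has a pairwise
protocol with the following property. For all $\epsilon,\delta$ there is a time
$t$, reached at cost
$$O\Big(n(\log n)^{56}\log\frac1{\epsilon\delta}\Big),$$
such that with probability at least $1-\delta$,
\begin{equation}\label{e:goal}
\|x(s)\|_2\le\epsilon\|x(0)\|_2\qquad\text{for all }s\ge t\text{ and all }x(0)\in Z.
\end{equation}
Moreover, $T_1(G,\epsilon)=O(n(\log n)^{56}\log\frac1\epsilon)$.
\end{theorem}

\begin{theorem}\label{t:moments}
With probability at least $1-1/n$ over the positions, $G=G(n,r)$ satisfies the
following.
\begin{enumerate}
\item For each fixed $p\in(1,\infty)$ and all $\epsilon$,
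$$T_p(G,\epsilon)=\Theta\Big(n\Big(\frac n{\log n}\Big)^{\frac{p-1}{2p}}
\log\frac1\epsilon\Big).$$
\item Let $\epsilon+\delta\le\frac12$. Suppose a pairwise protocol has only convex
exchanges and, for each $x(0)\in Z$, achieves $\|x(t)\|_2\le\epsilon\|x(0)\|_2$
with probability at least $1-\delta$. Then its cost up to time $t$ is
$\Omega\big(n^{3/2}(\log n)^{-1/2}\log\frac1{\epsilon+\delta}\big)$.
\end{enumerate}
\end{theorem}

The protocols in these two theorems use only the local knowledge listed above. In
the next theorem, addresses and routes are computed in advance, and this
preprocessing is not charged.

\begin{theorem}\label{t:general}
Every connected graph $G$ with $n\ge2$ vertices and diameter $D$ has a pairwise
protocol that achieves (\ref{e:goal}) with probability at least $1-\delta$ at cost
$n2^{O(\sqrt{\log n})}\log\frac1{\epsilon\delta}$. For each fixed
$p\in(1,\infty)$,
$$T_p(G,\epsilon)=O\Big(nD^{1-1/p}\log\frac1\epsilon\Big).$$
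The last bound is tight on paths and on the grids $\{1,\dots,\ell\}^d$ with $d$
fixed.
\end{theorem}

\section{Overview of Algorithm}

This section is informal and is not used in the proofs. Divide the network into
nested blocks. At level $k$, each sensor contacts a random member of its block at
rate $c_k/\alpha_k$ and uses the coefficient $\alpha_k$. In expectation, this pulls
the values toward the block average at rate about $c_k$, whatever $\alpha_k$ is.
If a round trip takes $h_k$ hops, the level costs $nc_kh_k/\alpha_k$ per unit time.
A coefficient of order $h_k$ thus cancels the length of the route.

Such an exchange creates two spikes, about $\alpha_k$ times as large as the
difference that caused them. The algorithm of \cite{N} makes it very unlikely that
a spike is amplified again before it has been spread out. We allow this to happen.
The rate of spikes times their size is $c_k$, so in the $\ell_1$ norm the damage
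does not grow with $\alpha_k$. It then suffices for each level to act a
{\it constant} factor faster than the one above it. With $O(\log\log n)$ levels,
the overhead is polylogarithmic.

In the $p$-th moment, the damage done by a level with $c_k=1$ is $\alpha^{p-1}$.
Each sensor needs about that many local exchanges per unit time to repair it. For
routes of length $h$, the total cost is about $n(h/\alpha+\alpha^{p-1})$. The best
choice is $\alpha\approx h^{1/p}$, which gives $nh^{1-1/p}$. Our lower bound shows
that no pairwise protocol escapes this tradeoff.

\section{Description of the Algorithm}

\subsection{Notation}\label{s:notation}

\begin{defn}
A {\em hierarchy} consists of partitions $\PP_0,\dots,\PP_L$ of the sensors, each
refining the next, integers $1=m_0\le m_1\le\dots\le m_L$, and numbers
$h_1,\dots,h_L$, with the following properties.
\begin{enumerate}
\item $\PP_0$ consists of singletons and $\PP_L$ has one block.
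\item Every block $B\in\PP_k$ satisfies $m_k/2\le|B|\le m_k$. It has $m_k$
addresses, of which each of its sensors occupies one. The rest are vacant.
\item For $k\ge1$, a round trip from a sensor of $B\in\PP_k$ to any address of $B$
takes at most $h_k$ transmissions.
\end{enumerate}
\end{defn}

Let $B_k(i)$ be the block of $\PP_k$ containing $i$. Let $P_k$ be the matrix that
replaces each value by the average over its block in $\PP_k$. Then $P_0=I$, $P_L$
vanishes on $Z$, and no $P_k$ increases an $\ell_q$ norm. We choose hierarchies
from the following two families of partitions.

\paragraph{Squares in $G(n,r)$.}
Let $J$ be the least integer with $\sqrt5\,2^{-J}\le r$, and cut the unit square
into {\it cells} of side $2^{-J}$. Sensors in the same cell, or in cells sharing a
side, are adjacent. The expected number of sensors in a cell is
$\mu=n4^{-J}=\Theta(\log n)$, and $\mu\ge nr^2/20\ge100\log n$. By the Chernoff
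bound, a given count differs from $\mu$ by more than $\mu/4$ with probability at
most $2\exp(-\mu/48)\le2n^{-2}$. Put $M=\lfloor3\mu/2\rfloor$. With probability at
least $1-1/n$,
\begin{equation}\label{e:regular}
\text{every cell contains between $M/2$ and $M$ sensors.}
\end{equation}
This is the event in Theorems~\ref{t:main} and~\ref{t:moments}, and we assume it
from now on.

For $0\le j\le J$, let $\mathcal S_j$ be the partition into dyadic squares of
$2^j\times2^j$ cells. An address is a cell of the square together with a number in
$\{1,\dots,M\}$. The sensors of a cell occupy its first addresses in lexicographic
order of position, which each of them can compute. As in \cite{BDTV}, a packet
moves from cell to cell along a row and then a column. One more hop delivers it, if
the address is occupied. Hence $\mathcal S_j$ can serve as a level with
\begin{equation}\label{e:squares}
m=M4^j,\qquad h=4\cdot2^j.
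\end{equation}

\paragraph{Intervals in a connected graph.}
The vertices of any finite connected graph can be ordered so that consecutive ones
are at distance at most $3$ (Sekanina's theorem; see \cite{Kar}). Here let
$J=\lceil\log_2n\rceil$. For $1\le j\le J$, let $\mathcal I_j$ be the partition
obtained from this order by $J-j$ rounds of bisection into nearly equal intervals.
Each block size is the floor or ceiling of $n2^{j-J}$, so it lies in
$[2^{j-1},2^j]$. With shortest-path routing, $\mathcal I_j$ can serve as a level
with
\begin{equation}\label{e:intervals}
m=2^j,\qquad h=\min(6\cdot2^j,2D).
\end{equation}

\subsection{The Protocol}

The protocol has positive parameters $c_k,\alpha_k$ for $1\le k\le L$. We choose
the unit of time so that each clock has rate $\sum_kc_k/\alpha_k$. All sensors
follow the same rule. When the clock of $i$ ticks:
\begin{enumerate}
\item $i$ picks a level $k$ with probability proportional to $c_k/\alpha_k$.
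\item $i$ picks one of the $m_k$ addresses of $B_k(i)$ uniformly, and sends $x_i$,
$k$ and its own address there.
\item If a sensor $j\ne i$ occupies that address, then $j$ returns $x_j$, and both
apply (\ref{e:update}) with $\alpha=\alpha_k$. Otherwise no value changes.
\end{enumerate}
Vacant addresses play the role of the rejection sampling in \cite{DSW}. By Poisson
thinning this is a pairwise protocol, in which each ordered pair in a block of
$\PP_k$ performs a level-$k$ exchange at rate exactly $c_k/(\alpha_km_k)$. On the
coordinates of $B\in\PP_k$,
\begin{equation}\label{e:block}
\frac{c_k}{m_k}\sum_{i,j\in B}(\e_i-\e_j)(\e_i-\e_j)^T=\lambda_B(I-P_k),
\qquad\lambda_B:=\frac{2c_k|B|}{m_k}\ge c_k.
\end{equation}

We use two settings of the parameters. Neither depends on $\epsilon$ or $\delta$.

\paragraph{Setting A (nearly linear cost).} With $\omega=2^{-11}$, let
$$\alpha_k=\frac{m_{k-1}^2}{64\,m_k},\qquad c_k=\omega^{2k}.$$

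\paragraph{Setting B ($p$-th moment, $1<p<\infty$).}
Put $\beta=1-1/p$ and $K=2^{\beta L}$. Fix $\sigma=\sigma(p)$ with
$\beta<\sigma<\min(p-1,1)$. With a small constant $a=a(p)>0$, supplied by
Lemma~\ref{l:p}, let
$$\alpha_k=a2^{k/p},\qquad c_k=1+K2^{-\sigma k}.$$
We write $C_p$ for constants that depend only on $p$. Since $\sigma>\beta>0$,
\begin{equation}\label{e:sum}
\sum_{k=1}^Lc_k2^{\beta k}\le C_pK.
\end{equation}

\section{Analyzing the Number of Transmissions}

Let $\kappa$ be the expected number of transmissions per unit time, so that the
cost up to time $t$ is $\kappa t$. For our protocol,
\begin{equation}\label{e:kappa}
\kappa\le n\sum_{k=1}^L\frac{c_kh_k}{\alpha_k}.
\end{equation}
We now derive the theorems from Corollary~\ref{c:whp} in Section~\ref{s:correct}
and from the lemmas in the Appendix.

\subsection{Nearly Linear Cost}

Use Setting A, and let $\Delta=\max_kh_k/\alpha_k$. Since $\sum_kc_k\le1$, we have
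$\kappa\le n\Delta$. By Corollary~\ref{c:whp}, (\ref{e:goal}) holds with
probability at least $1-\delta$ after a cost of at most
\begin{equation}\label{e:costA}
4n\Delta\,2^{22L}\log\frac{33\,n\,2^{11L}}{\epsilon\delta}.
\end{equation}
The same expression with $\delta=1/2$ bounds $T_1(G,\epsilon)$.

On $G(n,r)$, take $\PP_k=\mathcal S_{j_k}$, where
$$j_1=0,\qquad j_{k+1}=\min\big(J,\ j_k+1+\lfloor j_k/3\rfloor\big),$$
and $L$ is the first index with $j_L=J$. Then $j_2=1$ and
$\min(J,\frac43j_k)\le j_{k+1}\le\frac43j_k+1$. It follows that
$L\le3+\log_{4/3}J$. As $22/\log_2(4/3)<54$, we get $2^{22L}=O((\log n)^{54})$. By
(\ref{e:squares}),
$$\frac{h_1}{\alpha_1}=256M,\qquad
\frac{h_k}{\alpha_k}=\frac{256\cdot2^{3j_k-4j_{k-1}}}{M}\le\frac{2048}M
\quad(k\ge2).$$
So $\Delta=O(\log n)$. The logarithm in (\ref{e:costA}) is
$O(\log n\cdot\log\frac1{\epsilon\delta})$. This proves Theorem~\ref{t:main}.

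On a connected graph, put $g=\lceil\sqrt J\rceil$ and take
$\PP_k=\mathcal I_{\min(J,kg)}$ for $1\le k\le L=\lceil J/g\rceil$. Then $L\le g$,
and (\ref{e:intervals}) gives
$h_k/\alpha_k\le384(m_k/m_{k-1})^2\le384\cdot4^g$. Now (\ref{e:costA}) proves the
first claim of Theorem~\ref{t:general}.

\subsection{Higher Moments}

Use Setting B on a hierarchy with $m_k\ge2^k$ for $0\le k<L$ and $h_k\le6\cdot2^k$
for $1\le k\le L$. By (\ref{e:sum}) and (\ref{e:kappa}),
$$\kappa\le\frac{6n}a\sum_kc_k2^{\beta k}=O(nK).$$
By Lemma~\ref{l:p}, time $\log(2/\epsilon)$ suffices. Hence
$$T_p(G,\epsilon)=O\Big(n2^{\beta L}\log\frac1\epsilon\Big).$$

On $G(n,r)$, take $\PP_k=\mathcal S_{k-1}$ and $L=J+1$, so that
$2^L=\Theta(\sqrt{n/\log n})$. On a connected graph, take
$L=\max(1,\lceil\log_2D\rceil)\le J$, with $\PP_k=\mathcal I_k$ for $1\le k<L$ and
$\PP_L=\mathcal I_J$, so that $D\le2^L\le2D$. Both hierarchies meet the conditions,
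by (\ref{e:squares}) and (\ref{e:intervals}). This proves the upper bounds on $T_p$
in Theorems~\ref{t:moments} and~\ref{t:general}.

\subsection{Lower Bounds}\label{s:lower}

Consider any pairwise protocol, and put $\rho=\sum_e\rho_e$. Then
$\rho\le\sum_e\rho_ed_e\le\kappa$. Let $\lambda$ be the least eigenvalue of the
symmetric matrix $\Lambda$ on $Z$.

\begin{observation}\label{o:time}
If, in some norm, $\E\|x(t)\|\le\epsilon\|x(0)\|$ for all $x(0)\in Z$, then
$t\lambda\ge\log\frac1\epsilon$.
\end{observation}
\begin{proof}
Start from an eigenvector for $\lambda$. By (\ref{e:mean}) and Jensen's inequality,
$\exp(-t\lambda)\|x(0)\|=\|\E\,x(t)\|\le\epsilon\|x(0)\|$.
\end{proof}

\begin{observation}\label{o:gap}
Let $f\in[0,1]^n$ satisfy $|f_i-f_j|\le\eta$ for adjacent $i,j$. Let $\bar f$ be
its mean and $\Sigma=\sum_i(f_i-\bar f)^2$.
\begin{enumerate}
\item If all exchanges are convex, then $\lambda\Sigma\le\eta\kappa$.
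\item Let $1<p<\infty$. If there is a $t>0$ with $\E\|x(t)\|_p^p\le\|x(0)\|_p^p$
for all $x(0)\in Z$, then $\lambda\Sigma\le4\eta^{1-1/p}\kappa$.
\end{enumerate}
\end{observation}
\begin{proof}
The Rayleigh quotient of $f-\bar f\one$ gives
$\lambda\Sigma\le\sum_e\rho_e|\alpha_e|(f_i-f_j)^2$. Since
$|f_i-f_j|\le\min(1,\eta d_e)$, we have $(f_i-f_j)^2\le(\eta d_e)^\theta$ for every
$\theta\in[0,1]$. The choice $\theta=1$ proves the first claim. For the second,
take $\theta=\beta=1-1/p$. H\"older's inequality and Lemma~\ref{l:coef} give
$$\lambda\Sigma\le\eta^\beta\Big(\sum_e\rho_e|\alpha_e|^p\Big)^{1/p}
\Big(\sum_e\rho_ed_e\Big)^\beta
\le\eta^\beta(2^{p+1}\rho)^{1/p}\kappa^\beta\le4\eta^\beta\kappa.$$
\end{proof}

The criterion defining $T_p$ implies the hypotheses of Observation~\ref{o:time} and
of the second part of Observation~\ref{o:gap}. Therefore
\begin{equation}\label{e:lower}
T_p(G,\epsilon)\ge\frac14\,\Sigma\,\eta^{-(1-1/p)}\log\frac1\epsilon.
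\end{equation}
On $G(n,r)$, let $f_i$ be the horizontal coordinate of sensor $i$, and let
$\eta=r$. By (\ref{e:regular}), each of the strips $f\le1/4$ and $f\ge3/4$ contains
at least $n/8$ sensors. In one of them $|f_i-\bar f|\ge1/4$ throughout, so
$\Sigma\ge n/128$. This completes the first part of Theorem~\ref{t:moments}.

A convex exchange does not increase $\|x\|_2$. Under the hypothesis of the second
part, we thus have $\E\|x(t)\|_2\le(\epsilon+\delta)\|x(0)\|_2$. The two
observations give $\kappa t\ge\frac n{128r}\log\frac1{\epsilon+\delta}$, as
claimed.

On $\{1,\dots,\ell\}^d$, let $f$ be the first coordinate, rescaled to $[0,1]$. Then
$\Sigma\ge n/12$ and $\eta=1/(\ell-1)=d/D$, so (\ref{e:lower}) completes
Theorem~\ref{t:general}.

\section{Notes on Correctness}\label{s:correct}

All levels run at once, and an exchange may read a value that has just been
amplified. Lemma~\ref{l:one} accounts for this through one potential function for
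the whole process. It has the following consequence.

\begin{corollary}\label{c:whp}
Use Setting A on any hierarchy. Let $\gamma=\omega^{2L}/4$ and
$$t=\frac1\gamma\log\frac{33\,n\,\omega^{-L}}{\epsilon\delta}.$$
Then (\ref{e:goal}) holds with probability at least $1-\delta$, and
$\E\|x(t)\|_1\le\epsilon\|x(0)\|_1$ for all $x(0)\in Z$.
\end{corollary}
\begin{proof}
Let $V$ be the seminorm of Lemma~\ref{l:one}. By Dynkin's formula,
$\exp(\gamma s)V(\Pi_sx)$ is a nonnegative supermartingale for each $x$. For
$x\in Z$ this gives
$$\E\|\Pi_tx\|_1\le\E V(\Pi_tx)\le33\,\omega^{-L}\exp(-\gamma t)\|x\|_1,$$
which proves the second claim.

Let $Y(s)=\sum_iV(\Pi_s\e_i)$, so that $Y(0)\le33n\omega^{-L}$. By the maximal
inequality for nonnegative supermartingales, with probability at least $1-\delta$
we have $Y(s)\le\exp(-\gamma s)Y(0)/\delta$ for all $s$. On this event, for all
$s\ge t$ and $x\in Z$,
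$$\|\Pi_sx\|_2\le\|\Pi_sx\|_1\le V(\Pi_sx)\le\|x\|_\infty Y(s)\le\epsilon\|x\|_2.$$
\end{proof}

The protocol of Theorem~\ref{t:main} does have rare, very large errors. Fix $p>1$,
and suppose that $\E\|x(s)\|_p^p\to0$ for every $x(0)\in Z$. By linearity the
convergence is uniform on the unit ball of $Z$, so Observation~\ref{o:gap} gives
$\kappa=\Omega(\lambda nr^{-(1-1/p)})$. By Observation~\ref{o:time}, halving the
first moment then costs $\Omega(nr^{-(1-1/p)})$. So for large $n$, our protocol
fails to converge in $p$-th moment. The same is true of every pairwise protocol on
$G(n,r)$ that halves the first moment at cost $n^{1+o(1)}$.

\section{Concluding Remarks}

On geometric random graphs, independent affine exchanges between pairs suffice for
averaging at cost $n(\log n)^{O(1)}$. Within the pairwise class, the exponent of
$n$ is determined by the moment of the error that must be controlled. It equals
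$\frac32-\frac1{2p}$. Narayanan's exponent $1$ is its value at $p=1$, and the
exponent $3/2$ of convex geographic gossip is its limit as $p\to\infty$.

\section{Future Directions}

We have not optimized the power of $\log n$ in Theorem~\ref{t:main}, and that bound
is of asymptotic interest only. One logarithm is necessary when $\delta=1/n$.
Indeed, some two sensors $u,v$ take part in exchanges at total rate at most
$4\rho/n$. The vector $\e_u-\e_v$ is unchanged until one of them does, so the cost
is at least $\frac n4\log\frac1\delta$. The correct power is open. We also do not
know whether the factor $2^{O(\sqrt{\log n})}$ in Theorem~\ref{t:general} can be
made polylogarithmic.

\appendix
\section{Appendix}

The first lemma measures each scale of the error in an $\ell_q$ norm with $q$ close
to $1$. Using such a norm as a smooth substitute for $\ell_1$ is a standard device,
familiar from convex optimization \cite{NY}. Here $q$ changes with the level.

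\begin{lemma}\label{l:one}
Use Setting A on any hierarchy. There is a seminorm $V$ on $\R^n$ such that
$\|x\|_1\le V(x)$ for $x\in Z$, and for all $x\in\R^n$,
$$V(x)\le33\,\omega^{-L}\|x\|_1,\qquad \G V(x)\le-\tfrac14\omega^{2L}V(x).$$
\end{lemma}
\begin{proof}
For $1\le k\le L$, let $b_k=16m_k/m_{k-1}\ge16$ and $q_k=1+4/\log_2b_k\in(1,2]$.
Then
\begin{equation}\label{e:bq}
b_k^{q_k-1}=16,\qquad 4\alpha_k/m_{k-1}=1/b_k.
\end{equation}
With $y=(P_{k-1}-P_k)x$, define the seminorm
$$U_k(x)=m_k^{1-1/q_k}\sum_{B\in\PP_k}\big\|y|_B\big\|_{q_k}.$$
We shall take $V=\sum_{k=1}^L\omega^{-k}U_k$.

\medskip\noindent{\it Comparison with $\ell_1$.}
Write $q=q_k$. H\"older's inequality gives $\|y\|_1\le U_k(x)$. On each
$A\in\PP_{k-1}$ the vector $y$ is constant, so
$\|y|_A\|_q\le(m_{k-1}/2)^{1/q-1}\|y|_A\|_1$. Summing over $A$ and using
(\ref{e:bq}), we get
\begin{equation}\label{e:equiv}
\|y\|_1\le U_k(x)\le(2m_k/m_{k-1})^{1-1/q}\|y\|_1\le16\|y\|_1\le32\|x\|_1.
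\end{equation}
By telescoping,
\begin{equation}\label{e:tele}
\|x-P_lx\|_1\le\sum_{s=1}^lU_s(x)\qquad(0\le l\le L).
\end{equation}
These two displays imply both stated comparisons between $V$ and $\|\cdot\|_1$.
Also $U_k(\e_i-\e_j)\le64$. Hence for any level $l$ and any vector $z$,
\begin{equation}\label{e:crude}
\frac{c_l}{\alpha_lm_l}\sum_{B\in\PP_l}\sum_{i,j\in B}
U_k\big(\alpha_l(z_i-z_j)(\e_i-\e_j)\big)\le128\,c_l\|z\|_1.
\end{equation}
Note that $\alpha_l$ has cancelled. Let $\G_l$ be the part of $\G$ due to level
$l$. We bound $\G_lU_k$ in three cases.

\medskip\noindent{\it The case $l<k$.}
A level-$l$ exchange stays within a block of $\PP_{k-1}$, so it changes neither
$P_{k-1}x$ nor $P_kx$. Thus $\G_lU_k=0$.

\medskip\noindent{\it The case $l>k$.}
Put $z=x-P_lx$. Within a block of $\PP_l$ we have $x_i-x_j=z_i-z_j$. The triangle
inequality and (\ref{e:crude}) give $\G_lU_k(x)\le128c_l\|x-P_lx\|_1$.

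\medskip\noindent{\it The case $l=k$.}
Put $z=x-P_{k-1}x$. For $i,j\in B\in\PP_k$ we have
$x_i-x_j=(y_i-y_j)+(z_i-z_j)$. By the triangle inequality and (\ref{e:crude}), the
terms $z_i-z_j$ contribute at most $128c_k\|z\|_1$ to $\G_kU_k(x)$. The rest of the
exchange changes $y$ only on $B$, by
$$w_{ij}=-\alpha_k(y_i-y_j)P_{k-1}(\e_i-\e_j).$$
Fix $B$ and write $y$ for $y|_B$. If $y=0$, then every $w_{ij}$ is zero, so assume
$y\ne0$.

For $1<q\le2$, the function $u\mapsto|u|^{q-1}\operatorname{sgn}u$ is
$(q-1)$-H\"older with constant $2$. Integrating gives
$$|u+v|^q\le|u|^q+q|u|^{q-1}\operatorname{sgn}(u)\,v+2|v|^q.$$
Put $y^*_i=|y_i|^{q-1}\operatorname{sgn}y_i$. Summing over coordinates and using
the concavity of $u\mapsto u^{1/q}$, we obtain
\begin{equation}\label{e:smooth}
\|y+w\|_q-\|y\|_q\le\|y\|_q^{1-q}\big(\langle y^*,w\rangle+2\|w\|_q^q\big).
\end{equation}
For the linear term, (\ref{e:block}) together with $P_ky=0$ and $P_{k-1}y=y$ gives
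$$\frac{c_k}{\alpha_km_k}\sum_{i,j\in B}\langle y^*,w_{ij}\rangle
=-\lambda_B\langle y^*,y\rangle\le-c_k\|y\|_q^q.$$
For the remainder, the vectors $P_{k-1}\e_i$ and $P_{k-1}\e_j$ are equal or have
disjoint supports, so $\|P_{k-1}(\e_i-\e_j)\|_q^q\le2(2/m_{k-1})^{q-1}$. Also
$\sum_{i,j\in B}|y_i-y_j|^q\le2^qm_k\|y\|_q^q$. By (\ref{e:bq}),
$$\frac{c_k}{\alpha_km_k}\sum_{i,j\in B}2\|w_{ij}\|_q^q
\le8c_k\Big(\frac{4\alpha_k}{m_{k-1}}\Big)^{q-1}\|y\|_q^q
=\frac{c_k}2\|y\|_q^q.$$
Inserting these bounds in (\ref{e:smooth}) and summing over $B$ yields
$$\G_kU_k(x)\le-\frac{c_k}2U_k(x)+128c_k\|x-P_{k-1}x\|_1.$$

\medskip\noindent{\it Summing the levels.}
The three cases and (\ref{e:tele}) give
$$\G U_k\le-\frac{c_k}2U_k+128c_k\sum_{s<k}U_s+128\sum_{l>k}c_l\sum_{s\le l}U_s.$$
Multiply by $\omega^{-k}$ and sum over $k$. Since $c_k=\omega^{2k}$, the
coefficient of $U_s$ on the right is
$$-\frac{\omega^s}2+128\sum_{k>s}\omega^k
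+128\sum_{l\ge s}\omega^{2l}\sum_{k<l}\omega^{-k}
\ \le\ \omega^s\Big(-\frac12+\frac{256\,\omega}{(1-\omega)^2}\Big)
\ \le\ -\frac{\omega^s}4.$$
Finally $\omega^s\ge\omega^{2L}\omega^{-s}$, so $\G V\le-\frac14\omega^{2L}V$.
\end{proof}

The next lemma compares the noise created by the exchanges with a time integral of
the mean dynamics. For $p=2$, this is in the spirit of the Green function criterion
for linear particle systems \cite[Chapter IX]{Liggett}.

We need a standard martingale inequality. Let $\tilde N_e$ be finitely many
independent compensated Poisson processes with rates $\rho_e$. Let $f_e$ be real
predictable processes whose moments are all bounded on $[0,t]$. For $1<p<\infty$,
put $\QQ=\{\min(p,2),p\}$. Then
\begin{equation}\label{e:kunita}
\E\Big|\sum_e\int_0^tf_e\,d\tilde N_e\Big|^p\le C_p\sum_{q\in\QQ}
\E\Big(\sum_e\rho_e\int_0^t|f_e(s)|^q\,ds\Big)^{p/q}.
\end{equation}
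For $p\ge2$ this is Kunita's inequality \cite[Theorem 4.4.23]{App}. For $p\le2$ it
follows from the Burkholder--Davis--Gundy inequality
$\E|X_t|^p\le C_p\E[X,X]_t^{p/2}$ for martingales with $X_0=0$
\cite[Theorem 1.1]{MR}, on applying $(\sum u_i^2)^{p/2}\le\sum|u_i|^p$ to the
jumps.

\begin{lemma}\label{l:p}
For each $p\in(1,\infty)$ there is an $a=a(p)>0$ with the following property. In
Setting B, on any hierarchy with $m_k\ge2^k$ for $0\le k<L$,
$$\big(\E\|x(t)\|_p^p\big)^{1/p}\le2\exp(-t)\|x(0)\|_p
\qquad\text{for all }t\ge0\text{ and }x(0)\in Z.$$
\end{lemma}
\begin{proof}
{\it The mean dynamics.}
By (\ref{e:block}), $\Lambda=\sum_k\Lambda_k$, where $\Lambda_k$ acts on each
$B\in\PP_k$ as $\lambda_B(I-P_k)$. Let $H_t=\exp(-t\Lambda)(I-P_L)$, a symmetric
matrix. On $Z$, the matrix $\Lambda_L$ is multiplication by a number that is at
least $c_L\ge1$. The matrix $\exp(-t(\Lambda-\Lambda_L))$ is doubly stochastic.
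Hence
\begin{equation}\label{e:H}
\|H_tx\|_p\le\exp(-t)\|x\|_p\qquad(x\in Z).
\end{equation}

Write $(I-P_L)\e_i=\sum_{k=1}^L\phi_k$, with $\phi_k=(P_{k-1}-P_k)\e_i$. The vector
$\phi_k$ is supported on $B_k(i)$, has sum zero, and is constant on the blocks of
$\PP_{k-1}$. So $\Lambda\phi_k=\big(\sum_{l\ge k}\lambda_{B_l(i)}\big)\phi_k$, and
this factor is at least $c_k$. Since $|B_k(i)|\ge|B_{k-1}(i)|\ge2^{k-2}$, we have
$\|\phi_k\|_q\le8\cdot2^{-k(q-1)/q}$. Therefore
$$g_q(t):=\max_i\|H_t\e_i\|_q\le8\sum_k2^{-k(q-1)/q}\exp(-c_kt).$$
For $q\in\QQ$, define
$$\Gamma_q=\int_0^\infty\exp(qt)\,g_q(t)^q\,dt,\qquad
R_q=\sum_kc_k\alpha_k^{q-1}.$$
Minkowski's inequality, $c_k-1=K2^{-\sigma k}$ and $q-1>\sigma$ give
$$\Gamma_q^{1/q}\le8\sum_k2^{-k(q-1)/q}(c_k-1)^{-1/q}
=8K^{-1/q}\sum_k2^{-k(q-1-\sigma)/q}\le C_pK^{-1/q}.$$
Since $(q-1)/p\le\beta$, (\ref{e:sum}) gives $R_q\le C_pa^{q-1}K$. Thus
\begin{equation}\label{e:gain}
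R_q\Gamma_q\le C_pa^{q-1}.
\end{equation}

\medskip\noindent{\it The fluctuations.}
The process satisfies
$dx=-\Lambda x\,ds+\sum_e(W_e-I)x(s-)\,d\tilde N_e(s)$, and all its jumps lie in
$Z$. Fix $t$. Variation of constants gives, for each sensor $v$,
$$x_v(t)=(H_tx(0))_v+\sum_e\int_0^tf_{e,v}(s)\,d\tilde N_e(s),$$
where, for $e=(i,j,\alpha_e)$,
$$f_{e,v}(s)=-\alpha_e\big(x_i(s-)-x_j(s-)\big)
\big(H_{t-s}(v,i)-H_{t-s}(v,j)\big).$$
Let $S_q(v)=\sum_e\rho_e\int_0^t|f_{e,v}(s)|^q\,ds$, and let
$A_q=\sum_e\rho_e\alpha_e^q(\e_i+\e_j)(\e_i+\e_j)^T$. Apply
$|\xi-\zeta|^q\le2^{q-1}(|\xi|^q+|\zeta|^q)$ to both differences in $f_{e,v}$. With
absolute values and powers taken entrywise, we get
$$S_q\le4^{q-1}\int_0^t|H_{t-s}|^q\,A_q\,|x(s)|^q\,ds$$
in each coordinate.

Both $|H_{t-s}|^q$ and $A_q$ are symmetric and nonnegative. The row sums of the
first are at most $g_q(t-s)^q$. Those of the second are at most $4R_q$, because a
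sensor belongs to at most $2m_k$ ordered pairs at level $k$. A symmetric
nonnegative matrix has norm at most its largest row sum on every $\ell_w$ with
$w\ge1$.

Put $u(s)=(\E\|x(s)\|_p^p)^{1/p}$. For a finite $T\ge t$, put
$u^*=\sup_{s\le T}\exp(s)u(s)<\infty$. Since $p/q\ge1$, Minkowski's inequality
gives
$$\Big(\E\sum_vS_q(v)^{p/q}\Big)^{q/p}
\le4^qR_q\int_0^tg_q(t-s)^qu(s)^q\,ds
\le4^qR_q\Gamma_q\,(u^*)^q\exp(-qt).$$
Apply (\ref{e:kunita}) to each coordinate and sum over $v$. With (\ref{e:H}), this
yields
$$\exp(t)u(t)\le\|x(0)\|_p+C_p\sum_{q\in\QQ}(R_q\Gamma_q)^{1/q}\,u^*.$$
By (\ref{e:gain}), we can choose $a$, depending only on $p$, so that the last term
is at most $u^*/2$. Taking the supremum over $t\le T$ gives $u^*\le2\|x(0)\|_p$,
and $T$ was arbitrary.
\end{proof}

The last lemma applies to every pairwise protocol. It shows that stability of the
$p$-th moment of the error forces a bounded $p$-th moment of the coefficient. The
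difficulty is that later exchanges could cancel a large one. We therefore use a
norm built from the process itself, as in the theory of the joint spectral radius
\cite{RS}. This norm may be very far from any $\ell_p$ norm, and a greedy matching
lets us avoid comparing them.

\begin{lemma}\label{l:coef}
Let $1\le p<\infty$. Suppose that a pairwise protocol satisfies
$\E\|\Pi_tx\|_p^p\le\|x\|_p^p$ for some $t>0$ and all $x\in Z$. Then
$$\sum_e\rho_e|\alpha_e|^p\le2^{p+1}\sum_e\rho_e.$$
\end{lemma}
\begin{proof}
For $x\in Z$, let $F(x)=\int_0^t\E\|\Pi_sx\|_p^p\,ds$ and $\|x\|_*=F(x)^{1/p}$.
This is a seminorm by Minkowski's inequality. It is a norm because, with positive
probability, no exchange occurs before $t$. Conditioning on the first exchange
gives the backward equation $\partial_s\psi_s=\G\psi_s$ for
$\psi_s(x)=\E\|\Pi_sx\|_p^p$. Integrating it, we get
\begin{equation}\label{e:super}
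\sum_e\rho_e\big(F(W_ex)-F(x)\big)=\E\|\Pi_tx\|_p^p-\|x\|_p^p\le0.
\end{equation}

Put $d_*(i,j)=\|\e_i-\e_j\|_*$. Match the sensors greedily: as long as two
unmatched sensors remain, match an unmatched pair that minimizes $d_*$.

Let $\{u,v\}$ be a matched pair, and let $E_{uv}$ be the set of exchanges that
involve $u$ or $v$. Take $x=\e_u-\e_v$. Exchanges outside $E_{uv}$ fix $x$. For
$e=(i,j,\alpha_e)\in E_{uv}$ we have $|x_i-x_j|\ge1$, so
$$|\alpha_e|^pd_*(i,j)^p\le\|W_ex-x\|_*^p\le2^{p-1}\big(F(W_ex)+F(x)\big).$$
Multiply by $\rho_e$, sum over $E_{uv}$, and use (\ref{e:super}). Since
$F(x)=d_*(u,v)^p>0$,
\begin{equation}\label{e:pair}
\sum_{e\in E_{uv}}\rho_e|\alpha_e|^p\Big(\frac{d_*(i,j)}{d_*(u,v)}\Big)^p
\le2^p\sum_{e\in E_{uv}}\rho_e.
\end{equation}

Now consider any exchange $e=(i,j,\alpha_e)$. At most one sensor is left unmatched,
so there is a first matched pair $\{u,v\}$ that contains $i$ or $j$. Both $i$ and
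$j$ were available when this pair was chosen, so $d_*(i,j)\ge d_*(u,v)$. Hence the
left sides of (\ref{e:pair}), summed over all matched pairs, total at least
$\sum_e\rho_e|\alpha_e|^p$. Each exchange lies in at most two of the sets $E_{uv}$,
so the right sides total at most $2^{p+1}\sum_e\rho_e$.
\end{proof}

\end{document}
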